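# Non-Stationary Bandit Learning without a Prior via Local Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary bandit with $K$ actions and predictive information rate $\Delta$, predictive sampling incurs long-run regret of order $\sqrt{K\Delta}$ per timestep. To do so, it needs the law of the reward process. We show that, up to logarithmic factors, this guarantee requires no knowledge of that law. One algorithm, whose only input is $K$, attains it in every bandit with rewards in $[0,1]$ driven by a reversible hidden Markov chain. The bound holds at every horizon and does not depend on the state space, the mixing time, or the dependence among actions. The main step is a local de Finetti theorem: given the past, the next $n$ reward vectors at timesteps of one parity are within expected squared Hellinger distance $O(n\Delta)$ of an i.i.d. sequence. The results extend to linear and contextual bandits and to a class of non-reversible chains. Lower bounds show that the rate is optimal up to logarithms and that some condition on the hidden chain is necessary.

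## 1 Introduction

Predictive sampling (PS), introduced by Liu, Kuang, and Van Roy (2022), selects actions by conditioning on a simulated future of the reward process. Its guarantee is stated in terms of the predictive information $\Delta_t=\mathbb I(R_t;R_{t+1:\infty}\mid R_{1:t-1})$, where $R_t$ is the vector of rewards at time $t$. With $K$ actions and rewards in $[0,1]$, their Theorem 4 bounds the regret of PS, against an oracle that sees all future rewards, by
$$
\sqrt{\tfrac12KT\textstyle\sum_{t=1}^T\Delta_t}.\tag{1}
$$
This bound is small when the environment changes slowly. It is also small when the changes are too fast to predict, a regime in which bounds based on counting changes say nothing.

PS, however, must be given the joint law of all rewards, and must sample from its conditionals. Liu et al. identify this reliance as a limitation. They ask for procedures that depend on only a few hyperparameters, and for a better understanding of how PS compares with other policies. Estimating the law is not a general remedy, since the hidden state may be infinite-dimensional and may not mix within the horizon.

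How much of the guarantee (1) is owed to knowing the model? We show that, for a large class of environments, the answer is at most a polylogarithmic factor. The class contains the modulated Bernoulli and AR(1) logistic bandits of Liu et al. Their Gaussian AR(1) bandits are covered after clipping.

The reason is structural. Let $\Delta=\lim_t\Delta_t$, and let $P_t$ be the law of $R_t$ given all earlier reward vectors. If the rewards are driven by a reversible hidden Markov chain, we prove that
$$
\mathbb E\,h^2\Big(\mathbb P\big((R_t,R_{t+2},\dots,R_{t+2n-2})\in\cdot\mid R_{<t}\big),\;P_t^{\otimes n}\Big)\le Cn\Delta,\tag{2}
$$
where $h$ is the Hellinger distance and $C$ is an absolute constant. On a typical window much shorter than $1/\Delta$, the odd timesteps therefore look like a stationary bandit, even to an observer who sees every reward. So do the even timesteps.

This lets an agent exploit small predictive information without a model. It runs a stationary algorithm at many time scales and restarts when the observed rewards contradict stationarity. We prove that such an agent has long-run regret
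$$
O\big(\sqrt{K\Delta}\,\ln^{3/2}(2+1/\Delta)\big)
$$
per timestep, with a corresponding bound at every finite horizon. The agent knows neither $\Delta$ nor the horizon.

The contributions are as follows.

1. We prove the local de Finetti theorem (2), which is sharp up to its constant (Theorem 1).
2. We give a prior-free algorithm that attains the predictive information rate of regret, with extensions to linear and contextual bandits (Theorem 2).
3. We show that this rate is optimal up to logarithms even for an agent that knows the model. We also show that no prior-free algorithm can attain it if only the *reward process* is assumed reversible (Propositions 2 and 3).

**Structure of the paper.** Section 2 reviews earlier work, and Section 3 gives a motivating example. Section 4 sets out the model. Section 5 states the de Finetti theorem, Section 6 the algorithm, and Section 7 the regret bounds. Section 8 concludes. The appendices contain the proofs.

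## 2 Related Work

**Bayesian Non-Stationary Bandit Learning.** The closest work is Liu et al. (2022). Min and Russo (2023) bound the regret of Thompson sampling and its variants through the entropy rate and the rate-distortion function of the optimal action process. Song et al. (2026) obtain an entropy bound for a policy that seeks information about future optimal actions. These policies all use the prior. Slivkins and Upfal (2008) and Chen et al. (2023) obtain bounds tailored to Brownian and autoregressive dynamics. Ortner et al. (2014) and Zhou et al. (2021) learn unknown finite-state dynamics, with bounds that depend on the number of states and on mixing or identifiability constants.

**Prior-Free Non-Stationary Bandit Learning.** This literature measures non-stationarity by switches (Auer et al., 2002, 2019; Zhang, 2026), variation (Besbes et al., 2019), or significant shifts (Suk and Kpotufe, 2022). Our algorithm adapts the MASTER reduction of Wei and Luo (2021). The random multi-scale schedule, the priority given to the shortest run, and the use of two restart tests are their ideas. We alter the tests and the analysis so that the per-timestep bound does not grow with the horizon. To our knowledge, no prior-free algorithm has previously been shown to attain the rate in (1).

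**Predictive Information and de Finetti Theorems.** The rate $\Delta$ was studied by Abdallah and Plumbley (2012). It is the rate form of the dual total correlation of Han (1978). Austin (2020) showed that a measure with small dual total correlation is a low-complexity mixture of measures close to products in transportation distance. We borrow his device of conditioning on a subset of coordinates. For our purposes the factors must be identical and the approximation must hold in Hellinger distance. Lemma 1 also resembles the product test of Harrow and Montanaro (2013), which infers product structure from random bipartitions. Finite de Finetti theorems (Diaconis and Freedman, 1980) assume exchangeability, whereas we derive it.

## 3 Motivation

Consider two coins, each paying $1$ for heads. The first is fair. The second has bias $(U_t+2V_t)/3$, where $U$ and $V$ are independent, hidden, symmetric Markov chains on $\{0,1\}$. The chain $U$ is slow, with one-step correlation $1-q$. The chain $V$ is fast, with one-step correlation $\gamma$. Both $q$ and $\gamma$ are small.

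The second coin has the larger bias exactly when $V_t=1$. The better coin thus changes about every other timestep, and bounds based on switches or variation of the biases are vacuous. A fixed choice of coin also does poorly, because the second coin averages $2/3$ when $U_t=1$ and $1/3$ when $U_t=0$.

Predictive information captures the difficulty better. Lemma 1 of Liu et al. gives $\Delta=O(q\ln(1/q)+\gamma^2)$, so PS has small regret. Yet the model seems inessential here. Over a window much shorter than both $1/q$ and $1/\gamma^2$, the chain $U$ is unlikely to move and the correlations due to $V$ cannot be detected. The tosses look i.i.d.

Our results show that this holds in general. The hidden state may have any number of interacting components and time scales, and the reward of one action may reveal information about the others.

## 4 Models and Definitions

Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line.

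### 4.1 Environments and Regret

Let $(S_t)_{t\in\mathbb Z}$ be a Markov chain in steady state. Given the chain, the *outcomes* $Y_t$ are independent, and the law of $Y_t$ is a fixed function of $S_t$, called its emission distribution. States and outcomes take values in standard Borel spaces.

The action set $\mathcal A$ has $K$ elements, and action $a$ earns $R_{t,a}=r(a,Y_t)\in[0,1]$. At each time $t\ge1$, the agent selects $A_t$ using past feedback and independent randomization. It then observes a fixed function of $(A_t,Y_t)$ that includes $R_{t,A_t}$. In an ordinary bandit, $Y_t=R_t$ and only $R_{t,A_t}$ is observed.

Write $Y_{\ne t}$ for all outcomes other than $Y_t$, and define
$$
\mathrm{Regret}(T;\pi)=\sum_{t=1}^T\mathbb E\Big[\max_{a}\mathbb E[R_{t,a}\mid Y_{\ne t}]-R_{t,A_t}\Big].
$$
Liu et al. use oracles that condition on $R_{1:t-1}$ (hindsight regret) or on $R_{t+1:\infty}$ (foresight regret, $\mathrm{Regret}_{\mathrm F}$). By Jensen's inequality, our regret is at least as large as both. In particular, it bounds the shortfall of $\pi$ relative to a Bayes-optimal policy.

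### 4.2 Predictive Information

Let $\Delta_t=\mathbb I(Y_t;Y_{>t}\mid Y_{1:t-1})$. We assume throughout that $\Delta_1<\infty$, since otherwise (1) is infinite. The *predictive information rate* and the *predictive distribution* are
$$
\Delta=\mathbb I(Y_0;Y_{>0}\mid Y_{<0}),\qquad P_t=\mathbb P(Y_t\in\cdot\mid Y_{<t}).
$$
Appendix A shows that $\Delta_t\to\Delta$. We write $\mu_{t,a}=\mathbb E[R_{t,a}\mid Y_{<t}]$ and $\mu_t=\max_a\mu_{t,a}$. The Hellinger distance is defined by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 4.3 Persistent Environments

Our proofs use one property of the hidden chain. For any function of the state, forecasting no change must be nearly as accurate as the best forecast.

**Definition 1 (Persistence).** Let $B\ge1$. The environment is *$B$-persistent* if, for every bounded measurable $f$ and every even $k\ge2$,
$$
\mathbb E\big[(f(S_k)-f(S_0))^2\big]\le B\,\mathbb E\big[\mathrm{Var}(f(S_k)\mid S_0)\big].
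$$

**Proposition 1.**

(a) *If the hidden chain is reversible, the environment is $2$-persistent.*

(b) *Suppose the hidden state consists of finitely many independent continuous-time Markov chains, sampled at integer times, each with at most $D$ states. Then the environment is $(4D+3)$-persistent, whether or not the chains are reversible.*

The proof is in Appendix B. Part (a) covers stationary bandits, the example of Section 3, and the modulated Bernoulli, AR(1), and AR(1) logistic models of Liu et al.

## 5 Predictive Information and Local Exchangeability

The following theorem says that the current predictive distribution remains an adequate i.i.d. model for about $1/(B\Delta)$ timesteps.

**Theorem 1.** *There is an absolute constant $C_0$ such that, in every $B$-persistent environment, for all $t\in\mathbb Z$ and $n\ge1$,*
$$
\mathbb E\min\Big\{1,\sum_{i=0}^{n-1}h^2(P_{t+2i},P_t)\Big\}\le C_0Bn\Delta,\tag{3}
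$$
$$
\mathbb E\,h^2\Big(\mathbb P\big((Y_t,Y_{t+2},\dots,Y_{t+2n-2})\in\cdot\mid Y_{<t}\big),\;P_t^{\otimes n}\Big)\le C_0Bn\Delta.\tag{4}
$$

The proof is in Appendix C. Its first step shows that, given the past, the outcomes in a window are nearly independent.

The second step shows that they are nearly identically distributed. When $n\Delta$ is small, the past and the future assign almost the same conditional law to the window. The past and the future are independent given the hidden state, so this law is almost a function of the hidden state. That function is predictable, and persistence then forces it to be almost unchanged by a time shift. Applying this argument to the law of the whole window, rather than to one outcome at a time, is what gives an error linear in $n$.

Restricting to one parity is necessary, because a chain that alternates between two states is reversible and has $\Delta=0$.

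The order $n\Delta$ is sharp. Let $Y_t=S_t$ be a symmetric two-state chain with correlation $0<\gamma\le1/2$, so that $\Delta\le\gamma^2$. The two possible predictive distributions are at squared distance between $\gamma^2$ and $2\gamma^2$. For $i\ge1$, we have $P_{t+2i}\ne P_t$ with probability at least $3/8$. Hence the left side of (3) is at least $3n\gamma^2/16$ whenever $2\le n\le1/(2\gamma^2)$.

Theorem 1 also connects predictive information to the switching measures of the prior-free literature.

**Corollary 1.** *In a $B$-persistent environment, suppose $N=1+BT\Delta\le T$. The first $T$ timesteps of either parity can be divided into consecutive random segments, at most $CN\ln(2+T/N)$ in expectation, with the following property. Each segment has an action $a$ such that $\sum_{t\in G}(\mu_t-\mu_{t,a})\le2\sqrt{|G|}$ for every subset $G$ of the segment.*

Within a segment, one action is optimal up to the level of sampling noise, however often the hidden means change.

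## 6 Probe and Restart

### 6.1 The Base Learner

Let $\mathcal Q$ be a set of outcome distributions containing every mixture of the emission distributions. A *base learner with coefficient $\Gamma\ge1$* is a family of policies $(\mathsf{Base}_m)_{m\ge1}$ with the following guarantee. On $m$ i.i.d. outcomes from any $Q\in\mathcal Q$, the expected regret of $\mathsf{Base}_m$ against the best action for $Q$ is at most $\sqrt{\Gamma m}$.

Published algorithms provide the following coefficients, with no knowledge of the hidden chain or its emissions.

- **Ordinary bandits.** MOSS has $\Gamma=O(K)$ for all distributions on $[0,1]^K$ (Audibert and Bubeck, 2009).
- **Linear bandits.** If $R_{t,a}=\langle x_a,Y_t\rangle$ for known $x_a\in\mathbb R^d$, then EXP2 with John's exploration has $\Gamma=O(d\ln(2K))$ (Bubeck et al., 2012).
- **Contextual bandits.** Suppose $Y_t$ contains a context and the rewards of $K_0$ arms. Let the actions be $K$ maps from contexts to arms, including the constant maps. Then EXP4 has $\Gamma=O(K_0\ln(2K))$ (Auer et al., 2002).

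### 6.2 The Algorithm

Probe and restart (PR) runs two independent copies of Algorithm 1, one on odd timesteps and one on even timesteps. Each copy numbers its own steps $1,2,\dots$, and $X_t$ denotes its reward at step $t$. A *dyadic interval* is a set $\{im+1,\dots,(i+1)m\}$, where $i\ge0$ and $m$ is a power of two. We fix $c=2000$.

**Algorithm 1 (one copy of PR).** Set $(n,v)=(1,0)$ and repeat the following.

1. **Open a block.** Let $I$ be the next $n$ steps. Set $\ell=1+\log_2n$ and $Z=0$.
2. **Mark.** Mark $I$, and mark each dyadic $J\subsetneq I$ independently with probability $p_J=\sqrt{|J|}/(\ell\sqrt n)$. Attach a fresh run of $\mathsf{Base}_{|J|}$ to every marked interval $J$.
3. **Act and test.** At each step $t\in I$:
   - The run attached to the shortest marked interval containing $t$ selects the action. Only that run receives the feedback.
   - For each marked $J$ ending at $t$, add $\exp(z_J^2)-1$ to $Z$, where
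   $$z_J=\Big(|J|^{-1/2}\sum_{u\in J}(X_u-v)-c\sqrt\Gamma\Big)^+.$$
   - Raise an *alarm* and end the block if $Z>\sqrt n/\ell$ or $\sum_{u\in I,\,u\le t}(v-X_u)>c\sqrt{\Gamma n}$.
4. **Update.** After an alarm, set $(n,v)=(1,0)$. Otherwise, set $v$ to the average reward on $I$, and double $n$ if the last step of $I$ is divisible by $2n$.

Every block is a dyadic interval. We draw the mark of each interval at its first step. Each step then makes one call to the base learner, and only logarithmically many runs are stored.

The value $v$ estimates the best available mean reward. The second test detects that rewards have fallen below $v$, and the first detects that more than $v$ can be earned. Because $Z$ aggregates all marked intervals, it reacts both to one large excess and to many moderate ones.

## 7 Regret Analyses

### 7.1 Regret Bounds for PR

**Theorem 2.** *Run PR with a base learner of coefficient $\Gamma$. In every $B$-persistent environment, for all $T\ge1$ and all $N\ge1+BT\Delta$,*
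$$
\mathrm{Regret}(T;\pi_{\mathrm{PR}})\le C\,L\sqrt{(\Gamma+L)\,TN},\qquad L=\ln(2+T/N).
$$

The proof is in Appendix D. The algorithm uses none of $B$, $\Delta$, $N$, or $T$. Proposition 1(a) gives the following case.

**Corollary 2.** *In every bandit with rewards in $[0,1]$ driven by a reversible hidden Markov chain, PR with MOSS satisfies, for all $T\ge1$,*
$$
\mathrm{Regret}(T;\pi_{\mathrm{PR}})\le C\sqrt{KT(1+T\Delta)}\;\ln^{3/2}\Big(2+\frac{T}{1+T\Delta}\Big).
$$

Dividing (1) by $T$ and letting $T\to\infty$ gives $\sqrt{K\Delta/2}$. For $\Delta>0$, Corollary 2 matches this within a factor $C\ln^{3/2}(2+1/\Delta)$.

There is also a comparison at finite horizons. When $\mathbb I(S_2;S_1)<\infty$, Lemma 1 of Liu et al. implies $\Delta\le\mathbb I(S_3;S_2\mid S_1)$. Thus PR attains their hidden-state bounds (their Corollary 1 and Theorem 5), up to logarithmic factors and an additive $\sqrt{KT}$ term. In a modulated Bernoulli bandit, it does so without knowing the redraw probabilities or the distributions of the means.

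Clipping handles unbounded rewards, such as those of AR(1) bandits. Suppose $\mathbb E\exp(R_{t,a}^2/\sigma^2)\le2$, with $\sigma$ and $T$ known. Clip the rewards to $[-M,M]$, where $M=\sigma\sqrt{2\ln(2KT)}$, and rescale them to $[0,1]$. The largest clipping error among actions has mean at most $\sigma/T$ per timestep. The regret is therefore at most $2M$ times the bound of Theorem 2, plus $2\sigma$.

### 7.2 Regret Lower Bounds

The first lower bound adapts the construction of Auer et al. (2002). It shows that Corollary 2 cannot be improved beyond logarithms.

**Proposition 2.** *Let $K\ge2$ and $0<q\le1/(2K)$. There is a bandit driven by a reversible hidden chain, with $\Delta\le3q\ln(1/q)$, in which every policy satisfies $\mathrm{Regret}_{\mathrm F}(T;\pi)\ge T\sqrt{Kq}/256$ for all $T$. This includes policies that know the model.*

Liu et al. call a bandit reversible when its reward process is reversible. That is weaker than reversibility of the hidden chain, and it does not suffice.

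**Proposition 3.** *For every $T\ge2$ and every policy $\pi$, there is a $4T$-persistent Bernoulli bandit with two actions and a reversible reward process such that*
$$
T\Delta\le C\ln T,\qquad\sum_{t=1}^T\Delta_t\le C\ln T,\qquad\mathrm{Regret}_{\mathrm F}(T;\pi)\ge T/4-C\ln T.
$$

In this bandit, PS with the correct model has foresight regret $O(\sqrt{T\ln T})$. Prior knowledge is therefore valuable when the environment follows a predictable schedule of changes. Proposition 3 also shows that $B$ cannot be replaced by $B^{1-\epsilon}$ in Theorem 2 for any $\epsilon>0$. Both propositions are proved in Appendix E.

## 8 Concluding Remarks

In a persistent environment, small predictive information forces the bandit to be locally stationary. This gives one precise meaning to the durability of information: the current forecast remains adequate for about $1/(B\Delta)$ timesteps. It also lets an agent with no model attain the rate of regret guaranteed for PS.

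These results compare guarantees. They do not say that PR performs as well as PS on each instance, and both guarantees are vacuous when $K\Delta$ is large. The constants in PR were chosen to simplify the proof and are not meant for practice. We do not know whether the logarithmic factors are necessary, or whether the dependence on $B$ is optimal when $B\Delta$ is small.

## Appendix A. Concepts, Notations, and Relations

### A.1 Hellinger Distance

We use the following standard facts. The distance $h$ does not increase under marginalization. It is at least the total variation distance, and $h^2$ is at most the KL divergence. In particular, $|\mu_{t,a}-\mu_{s,a}|$ and $|\mu_t-\mu_s|$ are at most $h(P_t,P_s)$.

For any event $E$, we have $\sqrt{P(E)}\le\sqrt{Q(E)}+h(P,Q)$, so
$$
P(E)\le2Q(E)+2h^2(P,Q).\tag{5}
$$
The quantity $1-h^2/2$ is multiplicative over products. With $x=\sum_ih^2(Q_i,Q_i')$, this gives
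$$
\tfrac34\min\{1,x\}\le h^2\big(\otimes_iQ_i,\otimes_iQ_i'\big)\le\min\{2,x\}.\tag{6}
$$

For random measures, let $\rho(U,V)=(\mathbb E\,h^2(U,V))^{1/2}$, which satisfies the triangle inequality. Write $\mathcal L(X\mid W)$ for the conditional law of $X$ given $W$. Conditional mutual information is an expected KL divergence, so
$$
\rho\big(\mathcal L(X\mid W,W'),\mathcal L(X\mid W)\big)^2\le\mathbb I(X;W'\mid W).\tag{7}
$$

### A.2 Identities for Predictive Information

Let $\nu$ be the law of $Y_0$. Expand the KL divergence of the law of $Y_{0:n}$ from $\nu^{\otimes(n+1)}$ by the chain rule, in both time directions. By stationarity,
$$
\sum_{j=1}^n\mathbb I(Y_0;Y_{-j:-1})=\sum_{j=1}^n\mathbb I(Y_0;Y_{1:j})\le n\Delta_1<\infty .
$$
Taking differences in $n$ and then a limit gives $\mathbb I(Y_0;Y_{<0})=\mathbb I(Y_0;Y_{>0})=\Delta_1$. Therefore
$$
\Delta=\mathbb I(Y_0;Y_{\ne0})-\Delta_1=\mathbb I(Y_0;Y_{<0}\mid Y_{>0}).
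$$
Also, $\Delta_t=\mathbb I(Y_0;Y_{1-t:-1},Y_{>0})-\mathbb I(Y_0;Y_{1-t:-1})\to\Delta$. The chain rule now yields
$$
\mathbb I(Y_{1:m};Y_{>m}\mid Y_{\le0})\le m\Delta,\qquad\mathbb I(Y_{1:m};Y_{\le0}\mid Y_{>m})\le m\Delta.\tag{8}
$$

Our upper bounds are trivial if $\Delta=\infty$, so assume $\Delta<\infty$. The law of any $m$ outcomes given any set of other outcomes then has expected KL divergence at most $m(\Delta_1+\Delta)$ from $\nu^{\otimes m}$. It therefore has a density almost surely. We identify it with the square root of that density, a unit vector in the separable Hilbert space $L^2(\nu^{\otimes m})$. Under this identification, $h$ is the norm distance.

For $t\in[n]=\{1,\dots,n\}$ and $G\subseteq[n]\setminus\{t\}$, define
$$
\delta(t,G)=\mathbb I(Y_t;Y_{\ne t}\mid Y_{\le0},Y_G)=\mathbb I(Y_0;Y_{\ne0})-\mathbb I(Y_t;Y_{\le0},Y_G).
$$
This is nonnegative and nonincreasing in $G$. For every ordering $t_1,\dots,t_n$ of $[n]$,
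$$
\sum_{i=1}^n\delta\big(t_i,\{t_1,\dots,t_{i-1}\}\big)=n\Delta.\tag{9}
$$
Indeed, the subtracted terms add up to the expected KL divergence of $\mathcal L(Y_{1:n}\mid Y_{\le0})$ from $\nu^{\otimes n}$, whatever the ordering. In the natural ordering, every summand in (9) equals $\Delta$.

## Appendix B. Persistent Chains: Proof of Proposition 1

Inner products are taken with respect to the steady-state distribution.

**(a)** The transition operator $M$ is a self-adjoint contraction, so $0\preceq M^{2k}\preceq M^k$ for even $k$. Hence
$$
\mathbb E(f(S_k)-f(S_0))^2=2\langle f,f-M^kf\rangle\le2\langle f,f-M^{2k}f\rangle=2\,\mathbb E\,\mathrm{Var}(f(S_k)\mid S_0).
$$

**(b)** Let $-H$ be the generator of the joint chain, and let $\mathcal E(f)=\langle Hf,f\rangle$. We first derive the standard sector inequality for chains with short cycles (see Mathieu, 2006).

The steady-state flow of each component is a circulation. It is therefore a nonnegative combination of directed cycles of length at most $D$. Holding the other components fixed gives such a decomposition for the joint chain. If cycle $\omega=(x_1,x_2,\dots)$ has weight $w_\omega$, then
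$$
\langle Hf,g\rangle=\sum_\omega w_\omega\sum_i\big(f(x_i)-f(x_{i+1})\big)\big(g(x_i)-g(x_1)\big),
$$
$$
\mathcal E(f)=\tfrac12\sum_\omega w_\omega\sum_i\big(f(x_i)-f(x_{i+1})\big)^2 .
$$
Bound $|g(x_i)-g(x_1)|$ by the sum of the absolute increments of $g$ around the cycle. Cauchy–Schwarz then gives $|\langle Hf,g\rangle|\le2D\sqrt{\mathcal E(f)\mathcal E(g)}$.

Let $u_s=e^{-sH}f$, and put
$$
V=\mathbb E\,\mathrm{Var}(f(S_k)\mid S_0)=\|u_0\|^2-\|u_k\|^2=2\int_0^k\mathcal E(u_s)\,ds .
$$
Choose $b\in[0,k]$ with $\mathcal E(u_b)\le V/(2k)$. Then
$$
\Big|\frac{d}{ds}\|u_s-u_b\|^2\Big|\le2\mathcal E(u_s)+4D\sqrt{\mathcal E(u_s)\mathcal E(u_b)}.
$$
Integrating over $[0,k]$ gives $\|u_0-u_b\|^2+\|u_k-u_b\|^2\le(1+2D)V$. Thus
$$
\mathbb E(f(S_k)-f(S_0))^2=V+\|u_k-u_0\|^2\le(4D+3)V.\qquad\blacksquare
$$

## Appendix C. Local Exchangeability: Proofs of Theorem 1 and Corollary 1

**Lemma 1 (Approximate Independence).** *For all $n\ge1$,*
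$$
\rho\big(\mathcal L(Y_{1:n}\mid Y_{\le0}),\;P_1\otimes\cdots\otimes P_n\big)\le8\sqrt{n\Delta}.
$$

The second argument is the product of the *realized* predictive distributions. It is a random measure that depends on $Y_{<n}$.

*Proof.* Let $G_p$ contain each element of $[n]$ independently with probability $p$. Define $g(p)=\sum_t\mathbb E\,\delta(t,G_p\setminus\{t\})$. Order $[n]$ by independent uniform labels and average (9). This gives $\int_0^1g(p)\,dp=n\Delta$. Since $g$ is nonnegative and nonincreasing, $g(1/2)\le2n\Delta$.

For a partition $(G,G^c)$ of $[n]$, let $G(t)$ be the part that does not contain $t$. Under a uniformly random partition, $G(t)$ is a uniformly random subset of $[n]\setminus\{t\}$. We can therefore fix a partition with
$$
\sum_t\delta(t,G(t))\le2n\Delta.\tag{10}
$$
Applying (9) with the elements of $G$ listed first also gives
$$
\mathbb I(Y_G;Y_{G^c}\mid Y_{\le0})\le n\Delta.\tag{11}
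$$

Let $\Lambda=\mathcal L(Y_{1:n}\mid Y_{\le0})$, with marginals $\Lambda_G$ and $\Lambda_{G^c}$. Let $Q_t=\mathcal L(Y_t\mid Y_{\le0},Y_{G(t)})$. By (11), $\rho(\Lambda,\Lambda_G\otimes\Lambda_{G^c})\le\sqrt{n\Delta}$.

Put $\Lambda_G'=\mathcal L(Y_G\mid Y_{\le0},Y_{G^c})$. By (7) and (11), $\rho(\Lambda_G,\Lambda'_G)\le\sqrt{n\Delta}$. The chain rule for KL divergence gives
$$
\rho\big(\Lambda_G',\otimes_{t\in G}Q_t\big)^2\le\sum_{t\in G}\mathbb I\big(Y_t;Y_{G\cap[t-1]}\mid Y_{\le0},Y_{G^c}\big)\le\sum_{t\in G}\delta(t,G(t)).
$$
The same bounds hold with $G$ and $G^c$ exchanged. By (10), the square roots of the two final sums add up to at most $2\sqrt{n\Delta}$. Hence $\rho(\Lambda,\otimes_tQ_t)\le5\sqrt{n\Delta}$.

Finally, let $P_t^*=\mathcal L(Y_t\mid Y_{\ne t})$. By (7) and (10),
$$
\sum_t\rho(Q_t,P_t^*)^2\le2n\Delta,\qquad\sum_t\rho(P_t^*,P_t)^2\le n\Delta .
$$
By (6), $\rho(\otimes_tQ_t,\otimes_tP_t)\le(1+\sqrt2)\sqrt{n\Delta}$. The triangle inequality finishes the proof. $\blacksquare$

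**Lemma 2 (Approximate Shift Invariance).** *In a $B$-persistent environment, for even $k$ with $0<k<n$,*
$$
\rho\big(\mathcal L(Y_{1:n-k}\mid Y_{\le0}),\;\mathcal L(Y_{k+1:n}\mid Y_{\le0})\big)\le8\sqrt{Bn\Delta}.
$$

*Proof.* Let $m=n-k$ and $\epsilon=\sqrt{n\Delta}$. Consider the following random vectors in $L^2(\nu^{\otimes m})$:
$$
U_s=\mathcal L(Y_{s+1:s+m}\mid Y_{\le s}),\qquad V=\mathcal L(Y_{1:m}\mid Y_{>m}),\qquad W=\mathcal L(Y_{k+1:n}\mid Y_{\le0}).
$$
Extend $\rho$ to all random vectors as the root-mean-square distance.

By (7) and (8), both $U_0$ and $V$ are within $\epsilon$ of $\mathcal L(Y_{1:m}\mid Y_{\le0},Y_{>m})$. Hence $\rho(U_0,V)\le2\epsilon$. Similarly,
$$
\rho(U_k,W)^2\le\mathbb I(Y_{1:k};Y_{>k}\mid Y_{\le0})\le\epsilon^2.
$$

Define the vector-valued function $f$ by $f(S_0)=\mathbb E[U_0\mid S_0]$. Given $S_0$, the vectors $U_0$ and $V$ are independent. Therefore
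$$
\rho(U_0,V)^2=\rho(U_0,f(S_0))^2+\rho(f(S_0),V)^2,
$$
and so $\rho(U_0,f(S_0))\le2\epsilon$. By stationarity, $\rho(U_k,f(S_k))\le2\epsilon$. It follows that $\rho(W,f(S_k))\le3\epsilon$.

By the Markov property, $\mathbb E[f(S_k)\mid S_0]$ is the best mean-square predictor of $f(S_k)$ from $(S_0,Y_{\le0})$. The vector $W$ is another predictor of this kind, so
$$
\rho\big(f(S_k),\mathbb E[f(S_k)\mid S_0]\big)\le3\epsilon.
$$
Apply persistence to each coordinate of $f$ in an orthonormal basis, and sum. This gives $\rho(f(S_k),f(S_0))\le3\sqrt B\,\epsilon$. Thus
$$
\rho(U_0,W)\le(2+3\sqrt B+3)\epsilon\le8\sqrt B\,\epsilon.\qquad\blacksquare
$$

**Proof of Theorem 1.** By stationarity, take $t=1$. Let $x_i=P_{2i-1}\in L^2(\nu)$ for $1\le i\le2n$, and let $\bar x$ be the average of these vectors. Define
$$
V=\sum_{i=1}^{2n}\|x_i-\bar x\|^2,\qquad W_j=\sum_{i=1}^{2n-j}\|x_{i+j}-x_i\|^2\quad(1\le j<2n).
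$$

Apply Lemma 1 to a window of length $4n$, and marginalize to its first and its last $4n-2j$ coordinates. Together with Lemma 2 for $k=2j$, this gives
$$
\rho\big(P_1\otimes\cdots\otimes P_{4n-2j},\;P_{2j+1}\otimes\cdots\otimes P_{4n}\big)\le24\sqrt{4Bn\Delta}.
$$
The lower bound in (6) yields $\mathbb E\min\{1,W_j\}\le3072\,Bn\Delta$.

We have $\sum_jW_j=2nV$, and $W_j\le4V$ for every $j$. Consequently,
$$
\sum_j\min\{1,W_j\}\ge\frac{\sum_jW_j}{\max\{1,4V\}}=\frac n2\min\{1,4V\}.
$$
There are fewer than $2n$ values of $j$, so $\mathbb E\min\{1,4V\}\le CBn\Delta$.

For $1\le i\le n$, let $D_i=\sum_{j=0}^{n-1}\|x_{i+j}-x_i\|^2$. These variables are identically distributed, and $\sum_iD_i\le\sum_jW_j=2nV$. By concavity,
$$
\mathbb E\min\{1,D_1\}=\mathbb E\Big[\frac1n\sum_{i=1}^n\min\{1,D_i\}\Big]\le\mathbb E\min\{1,2V\}\le CBn\Delta.
$$
This is (3).

For (4), marginalize Lemma 1 to the odd coordinates. The conditional law in (4) is then within $\rho$-distance $8\sqrt{2n\Delta}$ of $P_1\otimes P_3\otimes\cdots\otimes P_{2n-1}$. By (6), that product is within $(2\,\mathbb E\min\{1,D_1\})^{1/2}$ of $P_1^{\otimes n}$. $\blacksquare$

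**Proof of Corollary 1.** Number the timesteps of the chosen parity consecutively, and let $j_*=\lfloor\log_2(T/N)\rfloor$. Start with the at most $2N+1$ dyadic intervals of length $2^{j_*}$ that meet $[T]$. Repeatedly halve any interval $J$, with first element $s$, for which $\sum_{t\in J}h^2(P_t,P_s)>1$.

By (3), the expected number of splits at each length is at most $2C_0BT\Delta$. There are $j_*$ lengths at which splits occur, which proves the bound on the number of segments.

On a final interval, take $a$ optimal for $P_s$. Then $\mu_t-\mu_{t,a}\le2h(P_t,P_s)$, and Cauchy–Schwarz gives the claim. $\blacksquare$

## Appendix D. PR Regret Analysis: Proof of Theorem 2

The bound is trivial if $N>T$, so assume $N\le T$. By (7),
$$
\mathbb E\max_a\mathbb E[R_{t,a}\mid Y_{\ne t}]\le\mathbb E\mu_t+\sqrt\Delta .
$$
Since $T\sqrt\Delta\le\sqrt{TN}$, it suffices to compete with $\mu_t$.

Fix one copy of Algorithm 1 and use its own numbering of steps. The quantities $P_t$ and $\mu_t$ still condition on all earlier outcomes of both parities. Each term $\mathbb E[\mu_t-X_t]$ is nonnegative. It is therefore enough to bound $\mathbb E\sum_{t=1}^T(\mu_t-X_t)$ over $T$ steps of this copy.

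All counts and sums over blocks refer to blocks that start by step $T$. The *length* of a block is its planned length $n$, even if an alarm ends it early. We set $\lambda=C_0B\Delta$, so that $\lambda T\le C_0N$.

### D.1 Comparison with I.I.D. Outcomes

Let $\mathcal G_s$ be generated by all outcomes and all of the copy's random choices before step $s$. Define
$$
\eta_{s,m}=h^2\big(\mathcal L(Y_{s:s+m-1}\mid\mathcal G_s),\,P_s^{\otimes m}\big).
$$
The algorithm's random seeds are independent of the outcomes, so (4) gives $\mathbb E\,\eta_{s,m}\le\lambda m$.

Let $\widetilde{\mathbb P}_s$ describe the continuation of the algorithm from step $s$ when the outcomes are instead i.i.d. with law $P_s$. Note that $P_s\in\mathcal Q$, because it is a mixture of emission distributions. By (5), any event $E$ determined by $\mathcal G_s$ and steps $s,\dots,s+m-1$ satisfies
$$
\mathbb P(E\mid\mathcal G_s)\le2\widetilde{\mathbb P}_s(E)+2\eta_{s,m}.\tag{12}
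$$
This remains true after conditioning on a mark drawn at step $s$.

**Lemma 3.** *Suppose the outcomes are i.i.d. with law $Q\in\mathcal Q$, and let $\mu$ be the optimal mean reward under $Q$.*

(a) *If a marked interval $J$ is played to its end with alarms ignored, then $\mathbb E\big|\sum_{t\in J}(X_t-\mu)\big|\le3\sqrt{\Gamma|J|}$.*

(b) *From the start of any block, the probability that it ends without an alarm and the next block ends with one is at most $1/70$.*

*Proof.* Write $X_t=\mu-g_t+\xi_t$, where $g_t\ge0$ is the gap of the selected action. Given all marks, the $\xi_t$ are martingale differences, each confined to a conditional range of length $1$.

(a) Let $m=|J|$. Only runs attached to subintervals of $J$ act during $J$. Given the marks, each run acts on a fixed set of steps and sees i.i.d. outcomes. Gaps are nonnegative, so a run attached to $J'$ contributes at most $\sqrt{\Gamma|J'|}$ to the expected total gap. Summing over the fewer than $\ell$ dyadic lengths $m'<m$ gives
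$$
\mathbb E\sum_{t\in J}g_t\le\sqrt{\Gamma m}+\sum_{m'<m}\frac m{m'}\cdot\frac{\sqrt{m'}}{\ell\sqrt n}\cdot\sqrt{\Gamma m'}\le2\sqrt{\Gamma m}.\tag{13}
$$
Also $\mathbb E|\sum_{t\in J}\xi_t|\le\sqrt m/2$, which proves (a).

(b) Play both blocks with alarms ignored. Let the second block be $I$, with length $n$. The first has length at least $n/2$, so (a) gives $\mathbb E|v-\mu|\le5\sqrt{\Gamma/n}$. Consider the three conditions
$$
|v-\mu|\le\frac c3\sqrt{\frac\Gamma n},\qquad\sum_{t\in I}g_t\le\frac c3\sqrt{\Gamma n},\qquad\max_{t\in I}\Big|\sum_{u\in I,\,u\le t}\xi_u\Big|\le\frac c3\sqrt n .
$$
By Markov's inequality, (13), and Doob's inequality, they all hold except with probability $15/c+6/c+9/(4c^2)$. When they hold, the second test does not fire.

The first condition also implies
$$
z_J\le z'_J:=\Big(|J|^{-1/2}\sum_{t\in J}\xi_t-c/2\Big)^+ .
$$
Given the marks, the Azuma–Hoeffding inequality yields $\mathbb P(z'_J>u)\le e^{-c^2/2}e^{-2u^2}$ for $u\ge0$. Integrating gives $\mathbb E[\exp((z'_J)^2)-1]\le e^{-c^2/2}$.

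Since $\sqrt n/\ell\ge2/3$, the expected number of marked intervals is at most $1+3.5\sqrt n/\ell\le5\sqrt n/\ell$. By Markov's inequality, the sum of $\exp((z'_J)^2)-1$ over marked intervals exceeds $\sqrt n/\ell$ with probability at most $5e^{-c^2/2}$. For $c=2000$, the exceptional probabilities total less than $1/70$. $\blacksquare$

### D.2 Counting Blocks

**Lemma 4.** $\displaystyle\mathbb E\sum_{\text{blocks}}\ell\sqrt n\le CL\sqrt{TN}$.

*Proof.* Let $M_j$ be the expected number of blocks of length $2^j$. Let $F_j$ be the expected number of those that end with an alarm. Set $j_*=\lfloor\log_2(T/N)\rfloor$.

For $j\ge1$, a block of length $2^j$ starts just after a positive multiple of $2^j$. There are therefore at most $T2^{-j}$ such blocks. Hence
$$
\sum_{j>j_*}(j+1)2^{j/2}M_j\le CL\sqrt{TN}.\tag{14}
$$

Call the sequence of blocks between consecutive restarts an *episode*. Within an episode, block lengths are nondecreasing, no length is skipped, and each length occurs at most twice. At most $T2^{-j_*-1}\le N$ episodes reach length $2^{j_*+1}$, and at most one episode is unfinished. Thus, for $j\le j_*$,
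$$
M_j\le2\sum_{i=j}^{j_*}F_i+4N.\tag{15}
$$

Neither test can fire in a block of length $1$, so $F_0=0$. Now let $n=2^j$ with $1\le j\le j_*$. A block of length $n$ follows a block of length $n/2$ or $n$ that ended without an alarm. That predecessor starts at a step $s\le T$ with $s-1$ divisible by $n/2$. There are at most $3T/n$ such steps.

At each such $s$, the field $\mathcal G_s$ determines whether a block starts whose successor, absent an alarm, has length $n$. On that event, apply (12) with $m=2n$, together with Lemma 3(b). Summing over $s$ gives
$$
F_j\le\tfrac1{35}(M_{j-1}+M_j)+2\cdot\frac{3T}n\cdot2n\lambda\le\tfrac1{35}(M_{j-1}+M_j)+CN.\tag{16}
$$

Let $\Sigma=\sum_{j\le j_*}2^{j/2}M_j$. Since $\sum_{j\le i}2^{j/2}\le3.5\cdot2^{i/2}$, inequalities (15) and (16) imply
$$
\Sigma\le7\sum_{i\le j_*}2^{i/2}F_i+CN2^{j_*/2}\le\frac{1+\sqrt2}5\,\Sigma+C\sqrt{TN}.
$$
The coefficient of $\Sigma$ on the right is below $1/2$, so $\Sigma\le C\sqrt{TN}$. Multiply by $j_*+1\le CL$ and add (14). $\blacksquare$

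### D.3 Regret within Blocks

Let $J$ be a dyadic interval with first step $s$, and write $\eta_J=\eta_{s,|J|}$. Call $J$ *stable* if
$$
\eta_J\le\tfrac18\qquad\text{and}\qquad\sum_{t\in J}h^2(P_t,P_s)\le1.
$$
Singletons are stable. By Theorem 1, $J$ is unstable with probability at most $9\lambda|J|$. All blocks under consideration lie in $[2T]$. Summing over dyadic lengths $m$ gives
$$
\Psi:=\mathbb E\sum_{\substack{J\subseteq[2T]\\ J\text{ unstable}}}\sqrt{|J|}\le\sum_m\frac{2T}{\sqrt m}\min\{1,9\lambda m\}\le CT\sqrt\lambda\le C\sqrt{TN}.\tag{17}
$$

Set $\kappa=\ln(1+T/N)$ and $\beta=c\sqrt\Gamma+\sqrt\kappa$. These quantities appear only in the analysis.

Fix a block $I$ with benchmark $v$, and let $\tau$ be its last executed step. For a dyadic $J\subseteq I$ with first step $s$, define
$$
\phi(J)=\sqrt{|J|}\,(\mu_s-v)/\beta.
$$
Call $J$ *promising* if $J\ne I$, $s\le\tau$, $\eta_J\le1/8$, and $2\le\phi(J)\le4$. The field $\mathcal G_s$ determines which block is running at step $s$ and whether $J$ is promising for it.

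Suppose $J'\subseteq J$ are both stable, with first steps $s'$ and $s$. The triangle inequality in $\mathbb R^{J'}$, applied through the vector $(\mu_t)_{t\in J'}$, gives $\sqrt{|J'|}\,|\mu_{s'}-\mu_s|\le2$. Therefore
$$
\Big|\phi(J')-\sqrt{|J'|/|J|}\,\phi(J)\Big|\le2/\beta\le10^{-3}.\tag{18}
$$

**Step 1: partition the block.** Starting from $I$, halve every interval that is unstable or has $\phi>4$. The process terminates, because singletons are stable and have $\phi\le1$. Each final interval $J$ is stable and has $\phi(J)\le4$. Hence
$$
\sum_{t\in J}(\mu_t-v)^+\le(4\beta+1)\sqrt{|J|}\le5\beta\sqrt{|J|}.
$$

Consider a final interval $J\ne I$ that starts by $\tau$. If its parent is stable, then the parent has $\phi>4$, and (18) gives $\phi(J)\ge2$. So either $J$ is promising or its parent is unstable.

The second test ensures that $\sum_{t\in I,\,t\le\min\{\tau,T\}}(v-X_t)\le c\sqrt{\Gamma n}+1$. We now add these bounds over all blocks. An unstable parent is charged only by the block running at its first step, and by at most two children. Therefore
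$$
\mathbb E\sum_{t=1}^T(\mu_t-X_t)\le C\beta\Big(\mathbb E\sum_{\text{blocks}}\sqrt n+\Psi+\mathbb E\sum_{J\text{ promising}}\sqrt{|J|}\Big).\tag{19}
$$

**Step 2: marked promising intervals rarely fail.** Say that a marked promising interval $J$ *fails* if the block executes all of $J$ and $\sum_{t\in J}(X_t-v)<\beta\sqrt{|J|}$.

Since $\phi(J)\ge2$, failure implies $\sum_{t\in J}(\mu_s-X_t)>\beta\sqrt{|J|}$. By Lemma 3(a), this has probability at most $3/c$ under $\widetilde{\mathbb P}_s$, given that $J$ is marked. By (12), the true conditional probability of failure is at most $6/c+1/4\le1/2$.

Let $W_I$ be the number of marked promising intervals in block $I$ that do not fail. Because $\sqrt{|J|}=p_J\,\ell\sqrt n$, we obtain
$$
\mathbb E\sum_{J\text{ promising}}\sqrt{|J|}\le2\,\mathbb E\sum_{\text{blocks}}\ell\sqrt n\;W_I.\tag{20}
$$

**Step 3: bound $W_I$.** Each interval counted by $W_I$ is of one of three kinds.

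- *It ends before $\tau$.* Then it adds at least $e^\kappa-1=T/N$ to $Z$. No alarm occurs before $\tau$, so there are at most $(N/T)\sqrt n/\ell$ such intervals.
- *It contains $\tau$ and is stable.* Such intervals are nested and have $\phi\in[2,4]$. By (18), their lengths differ by a factor of at most $4$. There are at most three of them.
- *It contains $\tau$ and is unstable.* The random variable used to draw a mark is independent of $\mathcal G_s$ and of all outcomes. Hence, over all blocks, the expected sum of $\ell\sqrt n$ over marked unstable proper subintervals that start by $\tau$ is at most $\Psi$.

The block lengths total at most $3T$. Indeed, each block has length $1$ or at most twice the length of its completed predecessor. Substituting these bounds into (20) gives
$$
\mathbb E\sum_{J\text{ promising}}\sqrt{|J|}\le6N+6\,\mathbb E\sum_{\text{blocks}}\ell\sqrt n+2\Psi.\tag{21}
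$$

Combine (17), (19), (21), and Lemma 4, using $N\le\sqrt{TN}$. This yields
$$
\mathbb E\sum_{t=1}^T(\mu_t-X_t)\le C\beta L\sqrt{TN}.
$$
Since $\beta\le C\sqrt{\Gamma+L}$, adding the bounds for the two copies proves the theorem. $\blacksquare$

## Appendix E. Regret Lower Bounds: Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Let $\mathcal A=\{0,\dots,K-1\}$ and $\epsilon=\sqrt{Kq}/16$. At each timestep, the state $S_t\in\mathcal A$ is redrawn uniformly with probability $q$ and otherwise stays unchanged. This chain is reversible.

Given the chain, draw independent Bernoulli variables $Z_{t,a}$ with means $1/2+\epsilon\mathbf 1\{a=S_t\}$. Let $U_{t,0}$ be independent and uniform on $\mathcal A$. For $a\ne0$, put $U_{t,a}=(U_{t,0}+S_t)\bmod K$. Define
$$
R_{t,a}=\tfrac12\big(Z_{t,a}+U_{t,a}/K\big).
$$
A single reward reveals only $Z_{t,a}$ and an independent uniform variable. The full vector $R_t$ reveals $S_t$. Hence
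$$
\Delta\le\mathbb H(S_0\mid S_{-1})\le q\ln(eK/q)\le3q\ln(1/q).
$$
The foresight oracle can select action $S_{t+1}$, which equals $S_t$ with probability at least $3/4$.

Now fix a policy and a time $t$, and regard time $1$ as a redraw. Condition on the redraw times and on everything before the last redraw at or before $t$. Let $i$ be the number of rewards observed from that redraw through time $t-1$, so that $\mathbb E\,i\le1/q$. Under this conditioning, $S_t$ is uniform.

Let $\mathbb P_a$ be the law of these observations and of $A_t$ when $S_t=a$. Let $\mathbb P_\varnothing$ be the corresponding law when all the Bernoulli variables are fair. If action $a$ is selected $i_a$ times among these $i$ steps, then $\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_a)\le4\epsilon^2\,\mathbb E_\varnothing i_a$. Pinsker's and Jensen's inequalities give
$$
\frac1K\sum_a\mathbb P_a(A_t=a)\le\frac1K+\sqrt{2\epsilon^2i/K}.
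$$
Averaging over the conditioning yields $\mathbb P(A_t=S_t)\le1/2+\sqrt2/16\le5/8$. Action $S_t$ has a mean advantage of $\epsilon/2$ over the others. The foresight regret per timestep is therefore at least $\epsilon/16=\sqrt{Kq}/256$. $\blacksquare$

**Proof of Proposition 3.** Fix a word $w\in\{1,2\}^{\mathbb Z_{2T}}$. The state is a pair $(i,\sigma)\in\mathbb Z_{2T}\times\{-1,1\}$. With probability $1/T$ it is redrawn uniformly, and otherwise it moves to $(i+\sigma,\sigma)$. At position $i$, action $a$ earns $\mathbf 1\{a=w_i\}$.

Reversing time amounts to replacing $\sigma$ by $-\sigma$. Rewards do not depend on $\sigma$, so the reward process is reversible.

The law of $S_k$ given $S_0$ dominates $1/T$ times the uniform law. Therefore $\mathrm{Var}(f(S_k)\mid S_0)\ge\mathrm{Var}(f(S_0))/T$. Also, $\mathbb E(f(S_k)-f(S_0))^2\le4\,\mathrm{Var}(f(S_0))$. The environment is thus $4T$-persistent.

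The entropy rate of the chain is at most $\delta=\ln(4eT^2)/T$. Rewards are functions of the state, so $\mathbb H(R_0\mid R_{<0})=\mathbb H(R_0\mid R_{>0})\le\delta$. This gives $\Delta\le\delta$ and
$$
\sum_{t=1}^T\Delta_t\le\mathbb H(R_{1:T})\le\ln(4T)+T\delta.
$$
The entropy of a Bernoulli$(p)$ variable is at least $\min\{p,1-p\}$. The foresight oracle therefore earns at least $1-\delta$ per timestep, for every $w$.

Finally, draw $w$ uniformly at random. For $s<t\le T$, the positions at times $s$ and $t$ can coincide only if a redraw occurs between them. They thus coincide with probability at most $1/(2T)$. So, with probability at least $1/2$, the position at time $t$ was not visited at times $1,\dots,t-1$.

On that event, the letter at the current position is independent of the agent's history, and the agent's expected reward is $1/2$. Averaged over $w$, the policy earns at most $3T/4$. Some fixed $w$ therefore gives foresight regret at least $T/4-T\delta$. $\blacksquare$
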